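\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Latency of Successive Cancellation with Unsplit Users in Gaussian Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate vector that maximizes a concave utility over the capacity region of an $M$-user Gaussian multiple-access channel need not be a vertex. To reach it by successive cancellation, rate-splitting may have to split all users but one. We determine, up to constant factors, the decoding latency needed to leave $K$ users unsplit. The model is single-user decoding of Gaussian codebooks, with vanishing rate loss, a free choice of the $K$ users, and powers that never exceed their nominal values. In the worst case over channels and rate vectors, the latency is $\Theta(1+K^2/M)$ frames. The lower bound allows interleaving and superposition across frames. For the upper bound we show that frame offsets alone reach the whole dominant face of any polymatroid, and we give a polynomial algorithm, in real arithmetic, for finding offsets of prescribed rate accuracy. For $K=M$, the worst-case latency remains linear in $M$ under any fixed bound on the ratio of peak to average power. Without such a bound, one frame suffices.
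\end{abstract}

\section{Introduction}
A rate allocation for a multiple-access channel is useful only together with a way of decoding at those rates. A linear utility is maximized at a vertex of the capacity region, where the receiver can decode and subtract the users one at a time \cite{TH}. ParandehGheibi, Eryilmaz, Ozdaglar and M\'edard \cite{PEOM} treat general concave utilities, whose maximizers can lie anywhere on the dominant face. Their projection routine also tells the receiver how to decode. It returns a \emph{spin-off} in the sense of Rimoldi and Urbanke \cite{RU}, in which the $M$ users are replaced by up to $2M-1$ virtual users with separate codes. At the equal-rate point of a channel with equal powers, a spin-off must split all users but one, because two unsplit users would receive different rates.

We ask how far this output can be improved. Can $K$ of the users keep a single code, while the receiver still decodes one codeword at a time? They can if codewords are allowed to straddle frame boundaries, but the receiver must then wait longer before decoding. We measure this latency in frames and require the rate loss to vanish.

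Our main result concerns users whose power never exceeds its nominal value. Let $D^*(M,K)$ be the least latency with $K$ unsplit users, chosen by the designer, in the worst case over Gaussian channels and points of the dominant face. We prove that
\begin{equation}\label{main}
\max\Big\{1,\frac{K^2}{9M}\Big\}\le D^*(M,K)\le 2+\frac{2K^2}{M}.
\end{equation}
Bounded latency can therefore be guaranteed exactly when $K=O(\sqrt M)$. The quadratic lower bound uses the equal-rate point of a channel with widely spread powers. For $K=M$, equal powers already force latency $\lfloor M/2\rfloor/2$ at some point of the dominant face, at every signal-to-noise ratio.

The upper bound rests on a fact about arbitrary polymatroids. Let each user send codewords of unit length back to back, and let the receiver visit the users cyclically. We show that a choice of frame offsets yields any point of the dominant face, with latency at most $M$. The map from offsets to rates is a monotone operator, which leads to a polynomial algorithm for inverting it to any prescribed rate accuracy.

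We also examine the power restriction for $K=M$. If the power may rise to $\kappa$ times its nominal value, for an integer $\kappa<M$, the worst-case latency is still $\Omega(M/\kappa^2)$. If only the average power is constrained, latency one is always possible.

Among earlier works, Grant \emph{et al.} \cite{GRUW} extend rate-splitting to discrete channels, Rimoldi \cite{Rim} obtains $2M-1$ codes by splitting time, and Maddah-Ali \emph{et al.} \cite{MMK} compute time-sharing coefficients for fair allocations. The idea of staggering codewords is not ours. It appears in Foschini's diagonal layering \cite{Fos} and in the cellular uplink design of Hou \emph{et al.} \cite{HSPT}. Closest to Section III is the result of Farkas and K\'oi \cite{FK} that successive decoding with deliberately shifted frames can replace rate-splitting. We rely on the account of it in \cite{CFK}, whose setting has two senders. Sliding-window superposition coding \cite{SWSC} also avoids splitting messages, by spreading each codeword over several layers and frames; our lower bounds cover its Gaussian form. We know of no earlier latency lower bound of the kind in (\ref{main}), and of no earlier polynomial algorithm for the offsets of $M$ users.

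Section II defines schedules and their latency. Section III constructs schedules from frame offsets. Section IV proves the lower bounds and (\ref{main}), and Section V concludes. The Appendix treats unrestricted power profiles.

We write $\cM=\{1,\dots,M\}$ with $M\ge2$, and $x(S)=\sum_{i\in S}x_i$. The transpose of $x$ is $x'$, its Euclidean norm is $\|x\|$, and $\one_S$ is the indicator vector of $S$, with $\one=\one_\cM$. Floors of vectors are taken componentwise. The length or area of a measurable set $A$ is $|A|$.

\section{System Model}
The receiver observes the sum of $M$ signals, of nominal powers $P_i>0$, in white Gaussian noise of variance $N_0>0$. Put
\begin{equation}\label{rank}
C(P,N)=\tfrac12\log\Big(1+\frac PN\Big),\quad f(S)=C(P(S),N_0),
\end{equation}
with natural logarithms. The capacity region consists of all $R\ge0$ with $R(S)\le f(S)$ for every $S\subseteq\cM$ \cite{CT}.

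A \emph{rank function} is a nondecreasing submodular set function that vanishes on the empty set; (\ref{rank}) is an example. Its \emph{dominant face} is
\[
\cF=\{R: R(S)\le f(S)\ \text{for all } S,\ R(\cM)=f(\cM)\}.
\]
By Edmonds' theorem \cite{Edm}, the vertices of the polytope $\cF$ are the vectors with components $f(S_i\cup\{i\})-f(S_i)$, where $S_i$ is the set of users that follow $i$ in some ordering of $\cM$. We denote the Euclidean projection on $\cF$ by $\cP$.

Every $R^*\in\cF$ is the unique maximizer of $u(R)=\min_i(R_i-R_i^*)$ over the capacity region. This utility is concave and nondecreasing, with bounded subgradients, as required in \cite{PEOM}. A decoding method for that problem must therefore handle all of $\cF$.

Time $\tau$ is continuous and is measured in frames.

\begin{definition}\label{def:schedule}
A \emph{schedule} of horizon $T$ is a finite list of codewords $c=1,2,\dots$ in decoding order. Each codeword has a user, a measurable power profile $p_c(\tau)\ge0$ that vanishes outside $[0,T]$, and a decoding time $d_c$, where $d_1\le d_2\le\cdots$. Its \emph{energy} is $E_c=\int p_c$, and its \emph{information} is
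\[
I_c=\int C\Big(p_c(\tau),\,N_0+\sum_{b>c}p_b(\tau)\Big)\,d\tau .
\]
The total energy of user $i$ must be at most $P_iT$. The schedule has \emph{latency} $D$ if each $p_c$ vanishes outside $[d_c-D,d_c]$. It has \emph{peak factor} $\kappa$ if the profiles of each user $i$ sum to at most $\kappa P_i$ at all times.
\end{definition}

A frame stands for $n$ channel uses, with $n$ large. A Gaussian codebook with variance profile $p_c$ then carries about $nI_c$ nats when earlier codewords are subtracted and later ones are treated as noise. Our lower bounds concern this type of receiver, and do not apply to joint decoding.

\begin{definition}\label{def:achieve}
A vector $R$ is \emph{achieved} with latency $D$, peak factor $\kappa$, and a set $U$ of \emph{unsplit} users if, for every $\epsilon>0$, there is a schedule with this latency and peak factor, and with horizon $T\ge1/\epsilon$, such that
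\begin{itemize}
\item[(a)] the codewords of each user $i$ have total information at least $(R_i-\epsilon)T$;
\item[(b)] every codeword of a user $i\in U$ has $E_c\le P_i$ and $I_c\ge R_i-\epsilon$.
\end{itemize}
Users outside $U$ are called \emph{split}.
\end{definition}

Thus each codeword of an unsplit user carries a whole frame of data on at most one frame of energy. It may be interleaved with, or superposed on, other codewords of that user. A spin-off repeated in every frame has latency one and peak factor one.

For a given channel and $R\in\cF$, take the infimum of the latencies with which $R$ is achieved with peak factor one and at least $K$ unsplit users. The quantity $D^*(M,K)$ is the supremum of this infimum over $P$, $N_0$ and $R\in\cF$.

Our constructions are periodic on the whole time axis. To meet Definition \ref{def:achieve}, keep only the codewords contained in $[0,T]$. This loses a bounded amount of information at the ends, and deleting a codeword never lowers the information of another.

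\section{Rate Allocation by Frame Offsets}
Fix $w\in\mathbb R^M$. For each integer $r$, let user $i$ send a codeword $(r,i)$ at power $P_i$ during $[r-w_i,r+1-w_i)$. We call $r$ its \emph{round}. The receiver decodes in lexicographic order of $(r,i)$. At time $\tau$, user $i$ is in round $\lfloor\tau+w_i\rfloor$. The resulting rates can be defined for any rank function.

\begin{definition}
For $z\in\mathbb Z^M$, let $v(z)$ be the vertex of $\cF$ obtained by listing the users in increasing lexicographic order of $(z_i,i)$. The \emph{offset map} is
\[
\Phi(w)=\int_0^1 v\big(\lfloor\tau\one+w\rfloor\big)\,d\tau\ \in\ \cF .
\]
\end{definition}

The integrand has period one. Hence, in the Gaussian channel, every codeword of user $i$ has information $\Phi_i(w)$.

\begin{proposition}\label{prop:phi}
For any rank function and any $w,\tilde w\in\mathbb R^M$:
\begin{itemize}
\item[(i)] $\Phi(w+t\one)=\Phi(w)$ for all real $t$.
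\item[(ii)] $\|\Phi(w)-\Phi(\tilde w)\|\le2\sqrt M f(\cM)\|w-\tilde w\|$.
\item[(iii)] $(\Phi(w)-\Phi(\tilde w))'(w-\tilde w)\ge0$.
\item[(iv)] There is $\bar w\in[0,M-1]^M$ with $\Phi(\bar w)=\Phi(w)$ and $(w-\bar w)'(R-\Phi(w))\le0$ for all $R\in\cF$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Part (i) follows from periodicity. For (ii), the two integrands differ on a set of length at most $\sum_i|w_i-\tilde w_i|$, and any two points of $\cF$ are within distance $2f(\cM)$.

For (iii), consider an open cell of the arrangement of hyperplanes $w_i-w_j\in\mathbb Z$, $i\ne j$. In this cell the jump times $r-w_i$ occur in a fixed order, so $\Phi$ is affine there. Let $A$ be its Jacobian. Raising $w_j$ can only add $j$ to the users decoded after another user $i$. By submodularity, $A_{ij}\le0$ for $i\ne j$. The rows of $A$ sum to zero by (i), and its columns sum to zero because $\one'\Phi$ is constant. Therefore
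\[
x'Ax=-\frac12\sum_{i\ne j}A_{ij}(x_i-x_j)^2\ge0\quad\text{for all }x.
\]
If $w$ lies in an open cell, the segment from $\tilde w$ to $w$ meets the hyperplanes in finitely many points, and integration along it gives (iii). Continuity gives the general case.

For (iv), suppose that $w_i\ge w_j+1$ for all $i\in S$ and $j\notin S$. The users in $S$ are then decoded last at every time, so $\one_S'\Phi(w)=f(S)$. Lower their offsets by a common amount, keeping the gap at least one. The integrands of users outside $S$ do not change, and those of users in $S$ are translated in time. Thus $\Phi(w)$ does not change.

Now sort the components of $w$, shrink in this way every gap larger than one to one, and subtract the smallest component from all. The result $\bar w$ lies in $[0,M-1]^M$. The difference $w-\bar w$ is a multiple of $\one$ plus a nonnegative combination of vectors $\one_S$ with $\one_S'\Phi(w)=f(S)$. The stated inequality follows from the definition of $\cF$.
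\end{IEEEproof}

We invert $\Phi$ by two standard tools for monotone operators: regularization, and the ellipsoid method as used by L\"uthi \cite{Lut}.

\begin{theorem}\label{thm:offsets}
Let $f$ be any rank function.
\begin{itemize}
\item[(i)] $\Phi$ maps $[0,M-1]^M$ onto $\cF$.
\item[(ii)] Let $f(\cM)=1$, $y\in\mathbb R^M$ and $0<\epsilon<1$. Offsets $w\in[0,M-1]^M$ with $\|\Phi(w)-\cP(y)\|\le\epsilon$ can be found with
\[
O\big(M^4\log(M(1+\|y\|)/\epsilon)\big)
\]
evaluations of $f$ and real operations, counting floors and square roots as single operations.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The case $f=0$ is trivial, so scale $f$ to have $f(\cM)=1$. For $0<\eta\le1$, put
\[
G(w)=\Phi(w)+\eta w-y .
\]
By Proposition \ref{prop:phi}(iv), $\Phi(w)$ is the projection on $\cF$ of $\Phi(w)+\eta(w-\bar w)=y+G(w)-\eta\bar w$. Since $\cP$ is nonexpansive,
\begin{equation}\label{residual}
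\|\Phi(\bar w)-\cP(y)\|\le\|G(w)\|+\eta M^{3/2}.
\end{equation}
The map $G$ has Lipschitz constant at most $3\sqrt M$, and
\begin{equation}\label{strong}
(G(w)-G(\tilde w))'(w-\tilde w)\ge\eta\|w-\tilde w\|^2 .
\end{equation}
Hence $w\mapsto w-\eta G(w)/(9M)$ is a contraction, and $G$ has a zero $w^*$. For $y\in\cF$, apply (\ref{residual}) at $w^*$ and let $\eta\to0$. The image of $[0,M-1]^M$ is compact, so it contains $y$. This proves (i).

For (ii), take $\eta=\epsilon/(2M^{3/2})$. By (\ref{residual}), it suffices to find $w$ with $\|G(w)\|\le\epsilon/2$ and return $\bar w$. Put $\gamma=\eta\epsilon/(18M)$. If $\|G(w)\|>\epsilon/2$, then
\[
G(w)'(w-w^*)\ge\frac{\eta}{9M}\|G(w)\|^2\ge\gamma\|G(w)\| .
\]
The half-space $\{x:G(w)'(x-w)\le0\}$ then contains the ball of radius $\gamma$ about $w^*$. Also, (\ref{strong}) gives $\|w^*\|\le(1+\|y\|)/\eta$.

Start from the ball of radius $\gamma+(1+\|y\|)/\eta$ about the origin, and cut at the center of the current ellipsoid until that center passes the test. An ellipsoid update takes $O(M^2)$ operations and multiplies the volume by at most $e^{-1/(2M+2)}$ \cite{GLS}. Every ellipsoid contains the small ball, so there are $O(M^2\log(M(1+\|y\|)/\epsilon))$ steps. Finally, $\Phi(w)$ is an average over at most $M+1$ orderings, each obtained from the previous one by moving one user. It can be computed with $O(M^2)$ operations and evaluations of $f$.
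\end{IEEEproof}

For $w\in[0,M-1]^M$, all of round $r$ lies in $[r+1-M,r+1]$ and can be decoded at time $r+1$. In the Gaussian channel, every $R\in\cF$ is thus achieved with latency $M$, peak factor one, and no split user. The algorithm is slower than the $O(M^2\log M)$ splitting routine of \cite{PEOM}, but it needs only the values of a rank function.

We next reduce the latency by splitting some of the users. For this we describe what happens within one frame.

\begin{definition}
A \emph{frame list} is a finite ordered list of \emph{pieces} $(i,A)$. Here $i$ is a user, $A$ is a finite union of intervals, and the sets of each user partition $[0,1)$. The information of $(i,A)$ is
\[
\int_A\big[f(S(\tau)\cup\{i\})-f(S(\tau))\big]\,d\tau,
\]
where $S(\tau)$ is the set of users with a later piece containing $\tau$. The \emph{cut list} of $w$ has the pieces
\[
\big(i,\{\tau\in[0,1):\lfloor\tau+w_i\rfloor=r\}\big),\quad r\in\{\lfloor w_i\rfloor,\lfloor w_i\rfloor+1\},
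\]
in lexicographic order of $(r,i)$.
\end{definition}

In the Gaussian channel a piece is sent at power $P_i$, and its information agrees with Definition \ref{def:schedule}. The two pieces of user $i$ in the cut list have total information $\Phi_i(w)$. The second is empty if $w_i$ is an integer. Translating $w$ so that one offset is zero thus recovers Rimoldi's $2M-1$ codes \cite{Rim}.

\begin{lemma}\label{lem:merge}
Let $\Sigma$ be a block of consecutive pieces in a frame list, and let $a$ be a user. Then $\Sigma$ can be replaced by a block in which $a$ has at most one piece and every other user has at most two. The total information of each user in the block, and the information of every piece outside it, stay the same.
\end{lemma}

\begin{IEEEproof}
Let $V(\tau)$ and $H(\tau)$ be the sets of users whose piece at time $\tau$ lies in $\Sigma$ and after $\Sigma$, respectively. Define
\[
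f_\Sigma(S)=\int_0^1\big[f\big(H(\tau)\cup(S\cap V(\tau))\big)-f(H(\tau))\big]\,d\tau .
\]
Each integrand is a rank function, and the rates earned in $\Sigma$ at time $\tau$ form a vertex of its dominant face. The vector of information totals in $\Sigma$ therefore lies on the dominant face of the rank function $f_\Sigma$. By Theorem \ref{thm:offsets}(i), this vector is realized by a cut list for $f_\Sigma$. By Proposition \ref{prop:phi}(i), we may give user $a$ offset zero, and so a single piece.

Partition $[0,1)$ into finitely many intervals on which $(V,H)$ is constant, and let $\sigma$ map each of them affinely onto $[0,1)$. For each piece $(i,A)$ of the new cut list, in order, form the piece
\[
\big(i,\{\tau:i\in V(\tau),\ \sigma(\tau)\in A\}\big).
\]
Put these pieces in place of $\Sigma$. For uniform $\tau$, the variable $\sigma(\tau)$ is uniform and independent of $(V(\tau),H(\tau))$. The information of each new piece therefore equals that of $(i,A)$ under $f_\Sigma$. The sets $V(\tau)$ have not changed, so the other pieces are unaffected.
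\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let $1\le K\le M$. In any Gaussian channel, every $R\in\cF$ is achieved with peak factor one, latency at most $2+2K^2/M$, and some set of at least $K$ unsplit users. These users send codewords of unit length back to back. Each other user sends at most four codewords per frame.
\end{theorem}

\begin{IEEEproof}
Choose $w$ with $\Phi(w)=R$ and take its cut list. Call $\lfloor w_i\rfloor$ the \emph{class} of user $i$, and let $J$ be the number of nonempty classes.

Suppose first that $J\ge2K$. Choose $K$ nonempty classes of the same parity, and one user from each. For a chosen class $\ell$, the pieces of rounds $\ell$ and $\ell+1$ form a block that contains both pieces of the chosen user. These $K$ blocks are disjoint. Apply Lemma \ref{lem:merge} to each. Every chosen user now has the single piece $[0,1)$, and every other user has at most four pieces. Repeating this list in each frame gives latency one.

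Suppose now that $J<2K$. Let $\Lambda$ consist of the $j=\lceil KJ/M\rceil$ most populous classes. They contain at least $jM/J\ge K$ users. Let $\delta(r)$ be the number of $\ell\in\Lambda$ with $\ell<r$. Repeat the cut list in every frame $[k,k+1)$, and give the copy of the round-$r$ piece of user $i$ the key
\[
\big(k+\delta(r),\ r-\delta(r),\ i\big).
\]
Join pieces with equal keys into one codeword, and decode in lexicographic order of the keys.

When $r$ increases by one, one of $\delta(r)$ and $r-\delta(r)$ increases by one and the other stays fixed. The order within each frame is therefore that of the cut list, and every piece keeps its information. If the class of $i$ is in $\Lambda$, its second piece in frame $k$ and its first piece in frame $k+1$ have the same key. They form an interval of length one with information $R_i$. No other keys coincide.

Since $0\le\delta\le j$, the codewords whose key begins with $t$ lie in $[t-j,t+1]$. Decode them at time $t+1$. The latency is $j+1\le2+2K^2/M$.
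\end{IEEEproof}

\section{Latency of Successive Cancellation}
We now show that this waiting is unavoidable. We choose rates that force groups of users to be decoded one after another. At a suitable moment, each group has a set of channel outputs on which it is only partly decoded. These sets are disjoint, so their lengths add up to a lower bound on the latency.

\begin{definition}\label{def:layered}
Let $2\le q\le M$ and $L=\lfloor M/q\rfloor$. Let $G_1,\dots,G_L$ be disjoint groups of $q$ users, where each user in $G_l$ has power $Q_l$. Put
\[
N_l=N_{l-1}+qQ_l,\qquad \rho_l=\frac1{2q}\log\frac{N_l}{N_{l-1}} .
\]
The \emph{layered point} gives rate $\rho_l$ to each user in $G_l$. Any remaining users have a common power and share the remaining sum rate equally.
\end{definition}

This point lies in $\cF$. It is the average of the vertices that decode the remaining users first and then $G_L,\dots,G_1$, over all orders within the groups.

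Suppose that a layered point is achieved with latency $D$ and an integer peak factor $\kappa$. Take schedules as in Definition \ref{def:achieve}, and delete the codewords of users outside $G_1,\dots,G_L$. The notation $o(\cdot)$ refers to $\epsilon\to0$, with the channel, $D$ and $\kappa$ fixed.

We use a time-varying form of the power-level picture of \cite{RU}. The \emph{region} of codeword $c$ is the set of points $(\tau,x)$ with
\[
N_0+\sum_{b>c}p_b(\tau)\le x<N_0+\sum_{b\ge c}p_b(\tau).
\]
The regions are disjoint, and at each time earlier codewords lie above later ones. The region of $c$ has area $E_c$. It has measure $I_c$ under
\[
d\mu=\frac{d\tau\,dx}{2x}.
\]
Let $\Omega_l$ be the union of the regions of group $G_l$, and let $B_l=[0,T]\times[N_{l-1},N_l)$ be its \emph{band}. The first lemma is a stability form of the bathtub principle \cite{LL}.

\begin{lemma}\label{lem:bands}
For every $l$, the symmetric difference $\Omega_l\triangle B_l$ has area $o(T)$.
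\end{lemma}

\begin{IEEEproof}
Put $\Omega=\Omega_1\cup\dots\cup\Omega_l$ and $B=B_1\cup\dots\cup B_l$. The energy and rate requirements give $|\Omega|\le|B|$ and $\mu(\Omega)\ge\mu(B)-M\epsilon T$. The function $\psi(x)=1/(2x)-1/(2N_l)$ is positive on $B$ and nonpositive on $\Omega\setminus B$. Hence
\[
\iint_{\Omega\triangle B}|\psi|=\mu(B)-\mu(\Omega)-\frac{|B|-|\Omega|}{2N_l}\le M\epsilon T .
\]
For fixed $\gamma>0$, the strip $|x-N_l|<\gamma$ has area $2\gamma T$, and $|\psi|$ is bounded away from zero outside it. Thus $\limsup|\Omega\triangle B|/T\le2\gamma$ for every $\gamma$, and $|\Omega\triangle B|=o(T)$. Applying this for $l$ and $l-1$ proves the lemma.
\end{IEEEproof}

Let $s_l$ be the number of split users in $G_l$, and put $r_l=\lceil q/\kappa\rceil-1-s_l$. As $\kappa$ is an integer,
\begin{equation}\label{few}
(r_l+s_l)\kappa\le q-1 .
\end{equation}
For a set $Z$ in the plane, let $z(\tau)$ denote the length of its section at time $\tau$.

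\begin{lemma}\label{lem:snapshot}
For all small $\epsilon$, there are sets of times $X_1,\dots,X_L$ with $\sum_l|X_l|\le D$, and a function $e\ge0$ with $\int e=o(1)$, with the following property. For each $l$ with $r_l\ge1$ there is $Z\subseteq B_l$ such that
\begin{itemize}
\item[(i)] $\mu(Z)\ge r_l\rho_l-o(1)$, $|Z|\le r_lQ_l$, and $z(\tau)\le r_l\kappa Q_l$ for all $\tau$;
\item[(ii)] if $(\tau,x)\in Z$ and $\tau\notin X_l$, then
\[
N_l-x\le z(\tau)+s_l\kappa Q_l+e(\tau).
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $e(\tau)$ be the sum over $l$ of the lengths of the sections of $\Omega_l\triangle B_l$ at $\tau$. By Lemma \ref{lem:bands}, and since $T\to\infty$, there is an interval
\[
W=[\theta-D,\theta+D+1]\subseteq[0,T]
\]
with $\int_We=o(1)$. Redefine $e$ to be zero outside $W$.

Call a codeword \emph{pending} if $d_c>\theta$, and \emph{finished} otherwise. Let $X_l$ be the set of times at which $B_l$ meets the regions of both a pending and a finished codeword. Pending codewords vanish before $\theta-D$, and finished ones vanish after $\theta$. So $X_l\subseteq[\theta-D,\theta]$. At time $\tau$ the pending codewords fill an interval $[N_0,h(\tau))$, and the finished ones lie above it. Thus $\tau\in X_l$ implies $N_{l-1}<h(\tau)<N_l$. The sets $X_l$ are therefore disjoint, and $\sum_l|X_l|\le D$.

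Fix $l$ with $r_l\ge1$. For small $\epsilon$ there is $\tau\in(\theta,\theta+1]$ with $e(\tau)<Q_l$. At this time the power of $G_l$ exceeds $(q-1)Q_l$. By (\ref{few}), more than $r_l$ unsplit users of $G_l$ are active at $\tau$. The codewords that they are sending have decoding times in $(\theta,\theta+D+1]$. Consequently the first $r_l$ pending codewords of unsplit users in $G_l$ exist and have decoding times in this range. Their profiles vanish outside $W$.

Let $Z$ be the part of their regions that lies in $B_l$. The part outside $B_l$ has area at most $\int e$, and the density of $\mu$ is at most $1/(2N_0)$. Definition \ref{def:achieve}(b) and the peak constraint now give (i).

For (ii), let $(\tau,x)\in Z$ with $\tau\notin X_l$. No finished codeword meets $B_l$ at time $\tau$. Any point of $\Omega_l$ on the segment $\{\tau\}\times[x,N_l)$ thus belongs to a pending codeword, decoded no later than the one containing $(\tau,x)$. Such a point lies in $Z$ or belongs to a split user of $G_l$. These points have total length at most $z(\tau)+s_l\kappa Q_l$. The rest of the segment lies in $B_l\setminus\Omega_l$ and has length at most $e(\tau)$.
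\end{IEEEproof}

Outside $X_l$, the set $Z$ is confined to the top of its band, where energy yields the least information. The missing information must be collected on $X_l$.

\begin{theorem}\label{thm:lower}
(a) In every Gaussian channel with equal powers, there is $R\in\cF$ whose achievement with peak factor one and no split user requires
\[
D\ge\tfrac12\lfloor M/2\rfloor .
\]
(b) Let $2\le q\le M$ be an integer and let $\rho>1/2$. There is a Gaussian channel with $\rho\one\in\cF$ in which achieving $\rho\one$, with integer peak factor $\kappa$ and at most $s$ split users, requires
\begin{equation}\label{general}
D\ge\Big(1-\frac1{2\rho}\Big)\frac{\lfloor M/q\rfloor\big(\lceil q/\kappa\rceil-1\big)-s}{q}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
(a) Let $Q$ be the common power and take the layered point with $q=2$. Then $s_l=0$ and $r_l=1$. Fix $l$, and let
\[
a=C(Q,N_{l-1}+Q),\qquad b=C(Q,N_{l-1})
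\]
be the integrals of $1/(2x)$ over the upper and lower halves of $[N_{l-1},N_l)$. Then $a<b$ and $\rho_l=(a+b)/2$. Take $Z$ from Lemma \ref{lem:snapshot}, so that $z(\tau)\le Q$. Let $m(\tau)$ be the integral of $1/(2x)$ over the section of $Z$ at $\tau$.

The density $1/(2x)$ is decreasing, and is at least $a/Q$ on the lower half. So at every time
\[
m(\tau)\le C(z(\tau),N_{l-1})\le b-\frac aQ\big(Q-z(\tau)\big).
\]
For $\tau\notin X_l$, the section lies in $[N_l-z(\tau)-e(\tau),N_l)$. The average density on $[N_l-z(\tau),N_l)$ is at most $a/Q$, so
\[
m(\tau)\le\frac aQz(\tau)+\frac{e(\tau)}{2N_0}.
\]
Integrate the first bound over $X_l$ and the second elsewhere. Since $|Z|\le Q$,
\[
\frac{a+b}2\le a+(b-a)|X_l|+o(1).
\]
Thus $|X_l|\ge1/2-o(1)$. Sum over $l$ and let $\epsilon\to0$.

(b) Choose the powers so that $N_l=N_0\exp(2q\rho l)$. If $t=M-qL>0$, give each remaining user the power $N_L(\exp(2t\rho)-1)/t$. The layered point is then $\rho\one$.

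Fix $l$ with $r_l\ge1$ and take $Z$ from Lemma \ref{lem:snapshot}. The part of $Z$ over $X_l$ has $\mu$-measure at most $q\rho|X_l|$. By the lemma and (\ref{few}), every other point of $Z$ satisfies
\[
x\ge N_l-(q-1)Q_l-e(\tau)\ge Q_l-e(\tau).
\]
Among these points, those with $x<Q_l$ have area $o(1)$. Those with $x\ge Q_l$ have $\mu$-measure at most $|Z|/(2Q_l)\le r_l/2$. Hence $r_l\rho\le q\rho|X_l|+r_l/2+o(1)$, that is,
\[
|X_l|\ge\Big(1-\frac1{2\rho}\Big)\frac{r_l}q-o(1).
\]
This also holds trivially when $r_l\le0$. Sum over $l$, use $\sum_ls_l\le s$, and let $\epsilon\to0$.
\end{IEEEproof}

By Jensen's inequality, the point in (b) is the unique maximizer of $\sum_i\log(1+R_i)$, so the obstruction arises for an ordinary fairness criterion. For $\kappa<M$, take $q=\kappa+1$, $\rho=1$ and $s=0$. Then avoiding all splitting requires
\[
D\ge\frac{\lfloor M/(\kappa+1)\rfloor}{2(\kappa+1)} ,
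\]
which is linear in $M$ for every fixed peak factor. For peak factor one, choosing the group size according to $K$ matches Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:main}
For all $1\le K\le M$,
\[
\max\Big\{1,\frac{K^2}{9M}\Big\}\le D^*(M,K)\le2+\frac{2K^2}M .
\]
\end{theorem}

\begin{IEEEproof}
The upper bound is Theorem \ref{thm:upper}. If all powers equal $Q$, a codeword has information at most $D\,C(Q,N_0)$, while each $R\in\cF$ has $R_i\ge C(Q,N_0+(M-1)Q)$ for every $i$. Applying this to an unsplit user and letting $Q\to0$ gives $D^*\ge1$. This settles $K=1$.

For $K\ge2$, take $q=\lceil2M/K\rceil$. Then $2\le q\le M$, and $t=qK/M$ lies in $[2,3]$. With $\kappa=1$ and $s=M-K$, the numerator in (\ref{general}) is
\[
K-L-(M-qL)\ge K-\frac Mq-q .
\]
Letting $\rho\to\infty$, we obtain
\[
D^*\ge\frac Kq-\frac M{q^2}-1=\frac{K^2}M\cdot\frac{t-1}{t^2}-1\ge\frac{2K^2}{9M}-1 .
\]
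Averaging this with $D^*\ge1$ gives $D^*\ge K^2/(9M)$.
\end{IEEEproof}

\section{Conclusion}
We studied how many users must be split in order to decode a utility-maximizing rate vector by successive cancellation. Frame offsets remove the need to split any of them. At peak factor one and vanishing rate loss, leaving $K$ freely chosen users unsplit costs $\Theta(1+K^2/M)$ frames of latency in the worst case.

Three questions remain. For $K=M$, our bounds $\lfloor M/2\rfloor/2$ and $M$ do not determine the constant. We have no matching bounds for a peak factor that grows with $M$. Finally, the lower bounds concern rates that approach the dominant face, and do not determine the latency at a fixed rate loss.

\appendices
\section{Schedules with unrestricted power profiles}
We show that some bound on the peak factor is needed in Theorem \ref{thm:lower}. It is classical that time division with boosted powers reaches the point of $\cF$ whose rates are proportional to the powers \cite{CT}. More general profiles reach all of $\cF$. The proof uses the standard exponential form of a maximum-entropy coupling.

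\begin{proposition}
In any Gaussian channel, every $R\in\cF$ is achieved with latency one, no split user, and peak factor $P(\cM)/\min_iP_i$.
\end{proposition}

\begin{IEEEproof}
Let $H=[N_0,N_0+P(\cM))$. A vertex of $\cF$ corresponds to a partition of $H$ into intervals of lengths $P_i$, with later users lower. Write $R$ as a convex combination of vertices and average the indicator functions of these intervals. This gives functions $b_i\ge0$ on $H$ with
\[
\sum_ib_i=1,\quad\int_Hb_i\,dx=P_i,\quad\int_H\frac{b_i}{2x}\,dx=R_i .
\]
For $\alpha,\lambda\in\mathbb R^M$, put $g_i(x)=\alpha_i+\lambda_i/(2x)$ and
\[
\Psi(\alpha,\lambda)=\int_H\log\sum_i\exp g_i(x)\,dx-\alpha'P-\lambda'R .
\]
Since $\log\sum_i\exp g_i\ge\sum_ib_ig_i$, we have $\Psi\ge0$. For $\eta>0$, take a minimizer of $\Psi+\eta\|(\alpha,\lambda)\|^2$. It satisfies $\eta\|(\alpha,\lambda)\|^2\le\Psi(0,0)$, so the gradient of $\Psi$ there has norm at most $2\sqrt{\eta\Psi(0,0)}$. With $a_i=\exp g_i/\sum_j\exp g_j$, the components of this gradient are
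\[
\int_Ha_i\,dx-P_i\quad\text{and}\quad\int_H\frac{a_i}{2x}\,dx-R_i .
\]

Let $\eta\to0$ along a sequence on which the order of the $\lambda_i$ is fixed, and relabel the users so that $\lambda_1\le\dots\le\lambda_M$. The ratio $\sum_{i<j}a_i\big/\sum_{i\ge j}a_i$ is nondecreasing in $x$, as one sees by dividing each $\exp g_i$ by $\exp(\lambda_j/(2x))$. So each tail sum $\sum_{i\ge j}a_i$ is nonincreasing in $x$.

By Helly's selection theorem, a uniformly bounded sequence of monotone functions has a pointwise convergent subsequence. With bounded convergence, this yields nonincreasing functions $1=A_1\ge\dots\ge A_{M+1}=0$ on $H$ such that
\[
\int_HA_j\,dx=\sum_{i\ge j}P_i,\qquad\int_H\frac{A_j}{2x}\,dx=\sum_{i\ge j}R_i .
\]
For $\tau\in[0,1)$, the set $\{x\in H:A_j(x)>\tau\}$ is an initial interval of $H$. Call its length $h_j(\tau)$. By Fubini's theorem,
\[
\int_0^1h_j\,d\tau=\sum_{i\ge j}P_i,\quad\int_0^1C(h_j,N_0)\,d\tau=\sum_{i\ge j}R_i .
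\]
In each frame, give user $j$ one codeword with profile $h_j-h_{j+1}$, and decode in the order $1,\dots,M$ at the end of the frame. Taking differences shows that this codeword has energy $P_j$ and information $R_j$. Its power never exceeds $P(\cM)$.
\end{IEEEproof}

\end{document}
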